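# THE CHATTERING SETS OF INTERTEMPORAL LINEAR-QUADRATIC PROGRAMS WITH CONSTANT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sets of times at which the switchings of an optimal control can accumulate are studied for intertemporal linear-quadratic programs with constant data. For each $r$ a single bounded linear program over a system of double integrators is constructed in which, by choice of the initial state alone, any compact subset of $(0,1)$ with empty $r$th derived set becomes the exact set of accumulation points of the jumps of the unique optimal control. In particular, chattering can be arbitrarily slow. A converse is proved for saddle points with bounded controls. The compact subsets of $(0,1)$ that occur for such saddle points are therefore precisely those of finite rank.

**Key words.** Intertemporal programming, chattering, Fuller phenomenon, bang-bang controls, derived sets, saddle points

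**AMS subject classifications.** 49N10, 49J30, 49N60, 90C05

## 1. Introduction.

The intertemporal linear-quadratic programs of Rockafellar [1] carry the duality of linear and quadratic programming over to optimal control. When the data do not depend on time, the primal problem is

$$
(\mathcal P)\qquad
\begin{aligned}
&\text{minimize}&&\int_0^1\big[p\cdot u+\tfrac12u\cdot Pu-c\cdot x+\rho_{V,Q}(q-Cx-Du)\big]dt+\text{endpoint terms}\\
&\text{subject to}&&\dot x=Ax+Bu+b,\qquad u(t)\in U.
\end{aligned}
$$

Here $U$ and $V$ are convex polyhedra, $P$ and $Q$ are symmetric and positive semidefinite, and $\rho_{V,Q}(s)=\sup_{v\in V}\{s\cdot v-\frac12v\cdot Qv\}$. The minimaximum principle [1, Thm. 6.5] has the primal and dual controls solve a finite-dimensional saddle point problem at almost every instant. It leaves open how often they pass from one face of $U\times V$ to another. These switchings may accumulate, and we call their accumulation points *Fuller times*. Which sets can be the set of Fuller times of such a problem?

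Earlier work suggests that the answer should be restrictive. For a class of continuous linear programs with constant coefficients, Shindin and Weiss [2] obtain solutions with finitely many breakpoints. In the example of Fuller [3] the switchings approach one time in geometric progression. The theory of Zelikin and Borisov [4] is organized around the scaling symmetry of that example. Such a symmetry also underlies the chaotic chattering that Hildebrand, Lokutsievskiy and Zelikin [5] found in a linear-quadratic problem with a triangle as control set, which is the closest precedent known to us.

Outside the convex setting, Sussmann [6] showed that any measurable control is time-optimal for some smooth system, but there the system is built from the control. Boarotto and Sigalotti [7] and Boarotto, Chitour and Sigalotti [8] proved, for certain generic classes of control-affine systems, that accumulation can be iterated only boundedly often. Their results do not say which sets occur.

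Our answer is that the depth of accumulation is the only restriction. For a compact set $Z$, put $Z^{(0)}=Z$ and let $Z^{(k+1)}$ be the set of accumulation points of $Z^{(k)}$. We say that $Z$ has *finite rank* if $Z^{(r)}=\emptyset$ for some $r$. All our examples have the form

$$
(\mathcal P_1)\qquad
\begin{aligned}
&\text{minimize}&&\int_0^1\|x(t)\|\,dt\\
&\text{subject to}&&\ddot x=u,\quad u(t)\in[0,1]^N,\quad x(0)=x^0,\quad \dot x(0)=x^1,
\end{aligned}
$$

where $\|\cdot\|$ is a polyhedral norm. This is the piecewise linear model of [1, Example 5.5] with state $(x,\dot x)$ and with $V$ the dual unit ball. Both finiteness conditions of [1] hold.

The main result, Theorem 5.1, provides for each $r$ one dimension $N$ and one norm with the following property. For every compact $Z\subset(0,1)$ with $Z^{(r)}=\emptyset$, some initial state gives a unique optimal control whose jumps accumulate exactly on $Z$. Thus a fixed convex problem can produce Fuller times along any convergent sequence in $(0,1)$ with limit in $(0,1)$. The dimension is large, and the initial states are specially chosen. No claim is made about typical behavior.

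We start in §2 with a sufficient condition for optimality. Roughly, a trajectory driven by short pulses is optimal if each coordinate agrees, most of the time, with the corresponding coordinate of a contraction applied to the state. The argument resembles the $\mathcal L^1$ recovery principle of Logan; see Donoho and Stark [9]. In §3 we choose a contraction that reads instructions from the digits of the initial state. The coding of a tape by a real number acted on by a piecewise linear map comes from Moore [10] and Koiran, Cosnard and Garzon [11]. Nested accumulations of computational steps were used in hybrid systems by Asarin and Maler [12]. The task here is to obtain such behavior from convex minimization. The instructions are written in §4, and optimality is verified in §5. In §6 we show that the hypothesis of finite rank cannot be weakened for saddle points with bounded controls.

## 2. Optimality of pulse controls.

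We write $\delta^\pm=\max\{\pm\delta,0\}$, and $|G|$ for the length of an interval $G$.

LEMMA 2.1. *Let $\delta$ be continuous and convex on a compact interval $G$, and let $\Delta_G=\int_G|\delta|$. Then for $t\in G$*

$$
\delta^-(t)\le\frac{10\,\Delta_G}{|G|},\qquad \delta^+(t)\le\frac{\Delta_G}{2\operatorname{dist}(t,\partial G)},
$$

*the second inequality being asserted for interior points.*

*Proof.* The value $\delta(t)$ is at most the mean of $\delta$ over any interval centered at $t$, which gives the second inequality. For the first, suppose by symmetry that $t$ is in the left half of $G$. Average the inequality $\delta(t)\ge2\delta(t+s)-\delta(t+2s)$ over $0\le s\le|G|/4$. □

Fix $\varepsilon=1/125$. Consider a countable family of disjoint nondegenerate compact intervals in $(0,1)$, called *pulses*. Its *gaps* are the components of the complement in $(-1,1)$ of the closure of their union. We call the family a *pulse train* if

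- the pulses and gaps fill $(-1,1)$ up to a null set, and
- each pulse $\Pi$ adjoins on each side a gap of length at least $|\Pi|/\varepsilon$.

A function $e\in\mathcal L^1[0,1]$, extended by zero, is *subordinate* to the train if $e\ge0$ on the pulses and every gap $G$ satisfies

$$
\operatorname{meas}\{t\in G\mid e(t)>0\}\le\varepsilon|G|,\qquad
\int_{\{t\in G\mid e(t)<0\}}\frac{dt}{\operatorname{dist}(t,\partial G)}\le\varepsilon.\tag{2.1}
$$

PROPOSITION 2.2. *Let $|x|_w=\sum_k w_k|x_k|$ with all $w_k>0$. Suppose that*

$$
\|x\|=|x-F(x)|_w+\Psi(x),\tag{2.2}
$$

*where $\Psi$ is a seminorm and*

$$
|F(x)-F(x')|_w+\Psi(x-x')\le\tfrac14|x-x'|_w\quad\text{for all }x,x'.\tag{2.3}
$$

*Let $\bar x$ be a feasible trajectory of $(\mathcal P_1)$. Suppose that for every $k$ the control $\bar u_k$ is the characteristic function of a pulse train to which $\bar x_k-F_k(\bar x)$ is subordinate. Then every feasible $x$ satisfies*

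$$
\int_0^1\|x\|\,dt\ge\int_0^1\|\bar x\|\,dt+\frac14\int_0^1|x-\bar x|_w\,dt.\tag{2.4}
$$

*In particular $\bar u$ is the unique optimal control.*

*Proof.* Fix $k$, and put $e=\bar x_k-F_k(\bar x)$ and $\delta=x_k-\bar x_k$. Extended by zero to $[-1,0]$, the function $\delta$ is continuously differentiable. It is convex on gaps and concave on pulses, because $0\le u_k\le1$. Considering the sign of $e$, we have

$$
\int\big(|e+\delta|-|e|\big)\ge\int|\delta|-2\int_{\{e>0\}}\delta^--2\int_{\{e<0\}}\delta^+.
$$

By Lemma 2.1 and (2.1), a gap $G$ contributes at most $10\varepsilon\Delta_G$ and $\frac12\varepsilon\Delta_G$ to the last two integrals. On a pulse, $\delta^-$ is largest at an endpoint. A pulse between gaps $G$ and $G'$ therefore contributes at most $10\varepsilon(\Delta_G+\Delta_{G'})$ to the first of these integrals, and nothing to the second. Each gap adjoins at most two pulses, so

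$$
\int\big(|e+\delta|-|e|\big)\ge(1-61\varepsilon)\int|\delta|\ge\frac12\int|\delta|.
$$

Multiply by $w_k$ and sum over $k$. By (2.3), replacing $F(\bar x)$ by $F(x)$ and $\Psi(\bar x)$ by $\Psi(x)$ loses at most $\frac14\int|x-\bar x|_w$. □

## 3. Construction of the norm.

Fix $r\ge1$ and set

$$
L=2000,\qquad\kappa=10^{-4},\qquad d=2r+4.
$$

A *bank* of *depth* $k\in\{0,\dots,r\}$ is a word $\beta$ of length $k$ in the symbols $(i,\varsigma)$, where $0\le i<L$ and $\varsigma=\pm1$. Each bank has $L$ *registers* $(\beta,0),\dots,(\beta,L-1)$. The vector $x\in\mathbf R^N$ consists of one block $x_{\beta,i}\in\mathbf R^d$ for each register. Pulses will travel around the registers of a bank, and each passage through $(\beta,i)$ will start similar activity in the banks $\beta(i,\pm1)$. The timing is governed by a small machine, which we describe first.

Its alphabet consists of RESET, of TICK$_l$ for $1\le l\le r$, and of HOLD$_\beta$ and HALT$_\beta$ for every bank $\beta$. Number these letters $0,\dots,M-1$. A *tape* is an infinite word $a_0a_1\cdots$, and its *code* is $\sum_j2a_j(2M)^{-j-1}$. The code lies in the interval $E_{a_0}$, where the intervals $E_a=[2a,2a+1]/(2M)$ are pairwise disjoint.

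A *memory* is a vector $\theta=(\xi,\xi',\alpha,\alpha')\in\mathbf R\times\mathbf R\times\mathbf R^r\times\mathbf R^r$. The entries $\xi$ and $\alpha$ will hold the tape and an address, and the primed entries are working copies. Let $\Theta$ be the set of memories with

$$
\xi\in[0,1],\qquad\xi'\in\textstyle\bigcup_aE_a,\qquad\alpha_l\in[0,2],\qquad\alpha_l'\in[0,\tfrac12]\cup[1,2].
$$

This is a finite union of pairwise disjoint boxes. In a bank $\beta$ of depth $k$, a *move* from $\theta\in\Theta$ reads the letter $a$ for which $\xi'\in E_a$. It produces $\theta^+$ by the following simultaneous changes.

- The entry $\xi'$ becomes $2M\xi'-2a$.
- If $k<r$, the entry $\alpha_{k+1}$ is divided by $4$.
- If $a$ is RESET, then $\alpha'$ becomes $\alpha$.
- If $a$ is TICK$_l$, then $\alpha'_l$ becomes $4\alpha'_l$ when $\alpha_l'\le\frac12$, and $0$ otherwise.

Call $\theta$ *selected* if $\alpha'_l\ge1$ for all $l\le k$. The move is a *hold* if $\theta$ is selected and $a$ is HOLD$_\beta$. It is a *halt* if $\theta$ is selected and $a$ is HALT$_\beta$. Otherwise it is a *halving*. Put $\gamma=1$ for a hold and $\gamma=\frac12$ for a halving. On each box of $\Theta$ the type of move is constant and $\theta\mapsto\theta^+$ is affine.

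Let $\mathbf 1=(1,\dots,1)$ and define

$$
\tau(s,h,\theta)=s\mathbf 1+\kappa h\,(0,1,\theta)\in\mathbf R^d.
$$

Then $(s,h,h\theta)$ are linear coordinates on $\mathbf R^d$. The formulas

$$
T\tau(s,h,\theta)=\tau(s+h,h,\theta),\qquad
\Gamma_\varsigma\tau(s,h,\theta)=\tau\Big(s+\varsigma h,\ \frac{\varsigma h}{4L},\ (\xi,\xi,\alpha,0)\Big)
$$

therefore define linear maps. They fix $\mathbf 1$, and $T$ is invertible. For $\theta\in\Theta$ and $|s|\le5L|h|$, put

$$
f_\beta(\tau(s,h,\theta))=
\begin{cases}0&\text{if the move is a halt},\\ \tau(s+Lh,\gamma h,\theta^+)&\text{otherwise}.\end{cases}\tag{3.1}
$$

The domain in (3.1) is a finite union of polyhedral cones, two for each box, and any two of them meet only at $0$. The map $f_\beta$ is odd, and it is linear on each cone. Subdivide $\mathbf R^d$ into simplicial cones compatibly with these cones. Assign the value $0$ on the rays of the subdivision that lie outside the domain, extend linearly, and take the odd part. This extends $f_\beta$ to an odd, continuous, positively homogeneous, piecewise linear map on $\mathbf R^d$.

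For $\beta=\beta'(i,\varsigma)$ put $o_\beta(x)=\Gamma_\varsigma x_{\beta',i}$. For the empty word put $o_\beta=0$. With a parameter $\lambda>0$, define

$$
\begin{aligned}
y_\beta(x)&=T^{1-L}x_{\beta,L-1}-o_\beta(x),\\
F_{\beta,0}(x)&=o_\beta(x)+\lambda f_\beta(y_\beta(x)),\\
F_{\beta,i}(x)&=Tx_{\beta,i-1}\qquad(1\le i<L).
\end{aligned}\tag{3.2}
$$

PROPOSITION 3.1. *There exist weights $w$, a number $0<\lambda\le\kappa/(2L)$ and a seminorm $\Psi$ such that* (2.3) *holds and* (2.2) *is a polyhedral norm.*

*Proof.* For each scalar component $\varphi$ of $f_\beta$ there is a polyhedral seminorm $\psi_\varphi$ such that both $\psi_\varphi\pm\varphi$ are convex. To obtain it, take finitely many linear forms whose kernels cut $\mathbf R^d$ into cones on which $\varphi$ is linear, and use a large multiple of the sum of their absolute values. The function

$$
|z-\lambda\varphi(y)|+\lambda\psi_\varphi(y)=\max\{z+\lambda(\psi_\varphi-\varphi)(y),\ -z+\lambda(\psi_\varphi+\varphi)(y)\}
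$$

is then a polyhedral seminorm of $(z,y)$. Take the weights constant within each register, and set

$$
\Psi(x)=\lambda\sum_\beta w_{\beta,0}\sum_{\varphi}\psi_\varphi(y_\beta(x)),
$$

the inner sum being over the components of $f_\beta$. Then (2.2) is a polyhedral seminorm.

For $\lambda=0$ the map $F$ is linear, and it is strictly triangular when the registers are ordered by depth and then by $i$. Rapidly decreasing weights make its operator norm at most $\frac18$. With these weights fixed, the terms containing $\lambda$ contribute at most a further $\frac18$ in (2.3) once $\lambda$ is small. Finally, (2.3) with $x'=0$ gives $\|x\|\ge\frac34|x|_w$. □

This norm is fixed from now on. It depends only on $r$.

## 4. Placement of the pulses.

Let $Z\subset(0,1)$ be nonempty and compact, with $Z^{(r)}=\emptyset$. Choose $0<h_*\le1/L$ such that $Z\subset[2h_*,1-2h_*]$.

A *signal* is an affine function of time of the form

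$$
\pi(t)=\mu\,[\tau(s,h,\theta)-t\mathbf 1],\qquad\mu>0,\quad h\ne0.
$$

We call $\mu,s,h,\theta$ its *mass*, *position*, *step* and *memory*. Its $d$ *pulses* are the closed intervals of length $\mu$ centered at the coordinates of $\tau(s,h,\theta)$. Its *window* and its *zone* are the closed intervals centered at $s$ with radii $4\kappa|h|$ and $11|h|$. The maps $T$ and $\Gamma_\varsigma$ take signals to signals.

A *run* in bank $\beta$, with a signal $\pi$ as *source* and with sign $\varsigma$, is a sequence beginning with $\ell_0=\Gamma_\varsigma\pi$. If $\ell_j$ has parameters $(\mu_j,s_j,h_j,\theta_j)$, move $j$ is made from $\theta_j$. If that move is a halt, we put $\ell_{j+1}=0$ and the run ends. Otherwise $\ell_{j+1}$ is the signal with parameters $(\lambda\mu_j,\ s_j+Lh_j,\ \gamma h_j,\ \theta_j^+)$. By (3.1),

$$
\lambda f_\beta(\pm\ell_j(t))=\pm\ell_{j+1}(t)\quad\text{when }|t-s_j|\le5L|h_j|.\tag{4.1}
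$$

At move $j$ the run *emits* into each register $(\beta,i)$ the function

$$
\pi_{j,i}=T^i(\ell_j-\ell_{j+1}).
$$

We call $s_j+ih_j$ the *node* of $\pi_{j,i}$. The nodes advance monotonically, forward or backward in time according to the sign of $h_0$.

Given a tape with code $\xi$, we generate a family of runs. The *root* is the run in the empty bank with sign $+1$ whose source has

$$
\mu=\kappa h_*(4L)^{-r-1},\qquad s=-h_*/2,\qquad h=h_*,\qquad\theta=(\xi,\xi,\mathbf 1,0).
$$

Its *address* is empty. Suppose a run in a bank $\beta$ of depth $k<r$ has address $(j_1,\dots,j_k)$. Then for each sign $\varsigma$, each $\pi_{j,i}$ is the source of a run with sign $\varsigma$ in bank $\beta(i,\varsigma)$, whose address is $(j_1,\dots,j_k,j)$. A run is determined by its bank and its address.

LEMMA 4.1. *This construction is well defined for every tape, and it has the following properties.*

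(a) *In every run, $\theta_j\in\Theta$ and move $j$ reads $a_j$. If the address is $(j_1,\dots,j_k)$, then $\alpha_l\in4^{-j_l}[1,2]$ for $l\le k$.*

(b) *Each $\pi_{j,i}$ is a signal of mass at most $\kappa|h_j|$. Its step is $h_j$ times a factor in $[1,1+\kappa]$ that does not depend on $i$, and its position is within $\kappa|h_j|$ of its node. Its window contains its pulses and lies within $6\kappa|h_j|$ of its node.*

*Proof.* We use induction on the depth. At a halt, $\pi_{j,0}=\ell_j$. At any other move, $\pi_{j,0}$ has mass, position, step and memory

$$
(1-\lambda)\mu_j,\qquad s_j-\frac{\lambda Lh_j}{1-\lambda},\qquad\frac{1-\lambda\gamma}{1-\lambda}\,h_j,\qquad\frac{\theta_j-\lambda\gamma\theta_{j+1}}{1-\lambda\gamma}.\tag{4.2}
$$

Entries of the memory that are constant along the run are thus transmitted exactly. These include $\xi$ and every $\alpha_l$ with $l\ne k+1$. The entry $\alpha_{k+1}$ starts at $1$, equals $4^{-j}$ at move $j$, and is transmitted as a number in $4^{-j}[1,2]$. Each $\alpha'_l$ stays in $\{0\}\cup\bigcup_{j\ge0}4^{-j}[1,2]$, and $\xi'$ runs through the codes of the shifts of the tape. This gives (a).

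The ratio of mass to absolute step does not increase along a run or on emission, and $\Gamma_\varsigma$ multiplies it by $4L$. It therefore never exceeds $\kappa$. The bounds on step and position follow from (4.2) and $\lambda\le\kappa/(2L)$. The memory in (4.2) has entries in $[-3,3]$, so the pulses lie in the window. □

By (a), after a RESET followed by $n_l$ letters TICK$_l$ for each $l\le k$, a run of depth $k$ is selected exactly when its address is $(n_1,\dots,n_k)$. Letters HOLD$_\beta$ and HALT$_\beta$ written next are therefore obeyed by one run only. Also, the type of move $j$ depends only on the bank, the address and $a_0,\dots,a_j$. Hence a finite initial part of the tape determines whether a given run exists, as well as the position and step of its source.

We now give each run a task. Its *course* $I$ is $[\min Z,\max Z]$ for the root. For any other run it is $s+\varsigma h[2,9]$, where $s$ and $h$ belong to the source. The *target* of a run of depth $k$ is the first point of $I\cap Z^{(r-k)}$ in its direction of travel, if that set is nonempty. Let $I^\circ$ be the part of $I$ strictly before the target, or all of $I$ if there is no target. Thus $I^\circ$ does not meet $Z^{(r-k)}$.

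For $k<r$, let $\operatorname{sep}(t)$ be the largest $\varrho\in[0,1]$ such that $(t-\varrho,t+\varrho)$ contains at most one point of $Z^{(r-k-1)}$. For $k=r$, put $\operatorname{sep}\equiv1$. This function is Lipschitz continuous, and it is positive on $I^\circ$.

PROPOSITION 4.2. *There is a tape for which every run has the following properties.*

(a) *If the run has a target $z$, it never halts, $s_j\to z$, and $h_j\to0$.*

(b) *If it has no target, it halts at a move $J$ with $s_J$ strictly beyond $I$ and $s_J+Lh_J$ within $2L|h_0|$ of $I$.*

(c) *If $t\in I^\circ$ lies between $s_j$ and $s_{j+1}$, endpoints included, then $j\ge1$ and $15|h_j|<\operatorname{sep}(t)$.*

*Proof.* We describe the case $h_0>0$, the other being its mirror image. Call $s_j+2Lh_j$ the *reach* at move $j$. It exceeds $s_{j+1}$, is unchanged by a halving, and increases by $Lh_j$ at a hold. Its initial value is less than $\min I$.

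A *call* to a run in bank $\beta$ is a word consisting of one or more RESETs, then the TICKs that select the run, then some letters HOLD$_\beta$, and possibly one HALT$_\beta$. Every other run that has not ended makes only halvings while reading it. The RESETs allow us to make the step $h$ of the called run as small as we please before the holds begin.

If the run has no target, make $15h<\min_I\operatorname{sep}$, hold until the position first exceeds $\max I$, and halt. This gives (b) and (c).

If the run has target $z$ and its current reach is $z-D$ with $D>0$, make $h$ so small that

$$
Lh<D/4,\qquad 15h<\operatorname{sep}(t)\quad\text{for all }t\in I^\circ\text{ with }t\le z-D/2.
$$

This is possible because the set of such $t$ is compact. Then hold as many times as possible while keeping the reach at most $z-D/2$. The new distance from reach to target lies in $[D/2,3D/4]$. Infinitely many calls therefore give (a). Property (c) holds as well: before the first hold the reach is short of $I$, and afterwards the choice made in the latest call whose holds have begun applies, since steps never increase.

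It remains to schedule the calls. List all possible pairs of bank and address, each infinitely often, and treat them in order. Suppose the length of the word already written exceeds every entry of the address. The word then determines whether the run exists and what its course is. If the run exists and has not halted on this word, append a call to it. In every other case append one RESET. On the resulting tape each run is called infinitely often or until it halts. □

We keep this tape from now on.

PROPOSITION 4.3. (a) *The zone of a signal emitted by a run other than the root lies in the zone of its source. All emitted signals have zones in $(0,1-h_*)$ and absolute steps at most $h_*/(3L)$.*

(b) *If two distinct signals with steps $h$ and $h'$ are emitted into the same register, their zones are at distance at least $\frac L4\max\{|h|,|h'|\}$.*

(c) *The endpoints of the pulses of the emitted signals have $Z$ as their set of accumulation points.*

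*Proof.* (a) Let the source have step $H$. The emitted signals have absolute steps at most $|H|/(3L)$. By Proposition 4.2, the nodes of a run other than the root lie within $9.5|H|$ of the position of its source. The nodes of the root lie in $[h_*/2,1-3h_*/2]$. The assertions now follow from Lemma 4.1(b).

(b) Suppose first that the signals come from moves $j<j'$ of one run. Their nodes differ by at least $L|h_j|/2$, and each zone lies within $12|h_j|$ of its node. This gives the bound. If the signals come from different runs, their sources are distinct signals of one register at the previous depth. Induction and (a) then apply.

(c) Consider the pulses of one run and all its descendants. In a convergent sequence of distinct endpoints of such pulses, either infinitely many terms descend from one run of the next depth, or the terms visit the zones of infinitely many signals of the given run. In the second case the limit is the target. Descending induction on depth shows that every accumulation point is a target, and so belongs to $Z$. Every target is an accumulation point by Proposition 4.2(a). It remains to show that every $t\in Z$ is a target.

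The root has no target, so $t$ belongs to its set $I^\circ$. Suppose that $t\in I^\circ$ for some run of depth $k$. Then $k<r$, since $I^\circ$ does not meet $Z^{(r-k)}$. Assume by symmetry that the run moves forward, and number its nodes consecutively as $t_0<t_1<\cdots$. Let $t_n\le t<t_{n+1}$ and $h=t_{n+1}-t_n$. The nodes $t_{n-5}$ and $t_{n+4}$ exist by Proposition 4.2. Let $h'$ and $h''$ be the values of $h_j$ at these two nodes. The step is halved at most once between them, so

$$
2.5h'\le t-t_{n-5}\le6h',\qquad 3h''\le t_{n+4}-t\le8h''.
$$

By Lemma 4.1(b), $t$ lies in the course of the forward run whose source has node $t_{n-5}$. It also lies in the course of the backward run whose source has node $t_{n+4}$. Both courses have length at most $15h<\operatorname{sep}(t)$, so together they contain at most one point of $Z^{(r-k-1)}$. In at least one of them, no such point strictly precedes $t$ in the direction of travel. For that run of depth $k+1$, either $t$ is the target or $t\in I^\circ$. The second alternative is impossible at depth $r$, so the first must eventually occur. □

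## 5. Realization of prescribed sets.

We can now prove the main result.

THEOREM 5.1 (Realization). *For every $r\ge1$ there exist $N$ and a polyhedral norm on $\mathbf R^N$ with the following property. For each compact $Z\subset(0,1)$ with $Z^{(r)}=\emptyset$, there is an initial state $(x^0,x^1)$ for which $(\mathcal P_1)$ has a unique optimal control $\bar u$. This control takes values in $\{0,1\}^N$, it is piecewise constant on every compact interval disjoint from $Z$, and the set of accumulation points of its jumps is exactly $Z$.*

*Proof.* If $Z$ is empty, take the zero initial state. Otherwise use the signals of §4.

For an emitted signal $\pi$, define $[\pi]$ componentwise. Its $k$th component equals $\pi_k$ to the left of the $k$th pulse, vanishes to the right of it, and has second derivative $1$ on it. This component is convex and continuously differentiable, because the pulse has length $\mu$ and is centered at the zero of $\pi_k$. In particular $[\pi]\ge\pi$ and $[\pi]\ge0$. Put

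$$
\bar x_{\beta,i}=\sum\{[\pi]\mid\pi\text{ is emitted into }(\beta,i)\}.
$$

By Proposition 4.3 the pulses of each scalar coordinate are disjoint. The masses in a register thus sum to at most $1$, and the series here and below converge absolutely. Each component of $\bar u=\ddot{\bar x}$ is the characteristic function of its pulses.

These pulses form a pulse train. Indeed $Z$ is countable, and a pulse of a signal with step $h$ has length at most $\kappa|h|$, while the adjoining gaps have length at least $L|h|/4$. Take $(x^0,x^1)=(\bar x(0),\dot{\bar x}(0))$. In view of Propositions 2.2 and 4.3(c), we need only prove that each component of $\bar x-F(\bar x)$ is subordinate to its train.

Define the *predecessor* $\pi^\flat$ of an emitted signal $\pi=\pi_{j,i}$ to be $\pi_{j,i-1}$ if $i\ge1$, to be $\pi_{j-1,L-1}$ if $i=0<j$, and to be the source of the run if $i=j=0$. For fixed $t\in[0,1]$, let $\chi(\pi)$ be $1$ if the position of $\pi$ exceeds $t$, and $0$ otherwise. Outside the window of $\pi$ we have $[\pi](t)=\chi(\pi)\pi(t)$. We claim that

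$$
\bar x_{\beta,i}(t)-F_{\beta,i}(\bar x(t))=\sum_{\pi\text{ in }(\beta,i)}\big([\pi](t)-\chi(\pi^\flat)\pi(t)\big)\tag{5.1}
$$

whenever $t$ avoids the windows of the registers on which $F_{\beta,i}$ depends.

For $i\ge1$ this is immediate from (3.2). For $i=0$, write $\chi_j=\chi(\pi_{j,L-1})$ within each run of the bank, and let $\chi_{-1}$ be the value of $\chi$ at its source. For the root, $\chi_{-1}=0$. Since $\sum_j\pi_{j,0}=\ell_0$, we have

$$
o_\beta(\bar x(t))=\sum_{\text{runs}}\sum_{j}\chi_{-1}\pi_{j,0}(t),\qquad
y_\beta(\bar x(t))=\sum_{\text{runs}}\sum_{j}(\chi_j-\chi_{-1})\pi_{j,0}(t).
$$

Within a run the sequence $\chi_{-1},\chi_0,\dots$ is monotone. It is constant for all runs but at most one, because different sources have disjoint zones. If it is constant for every run, then $y_\beta=0$. Otherwise it changes between the indices $j-1$ and $j$ in one run, and $y_\beta=\pm\ell_j(t)$. In that case $t$ lies between the corresponding positions, so $|t-s_j|\le4L|h_j|$, and (4.1) gives $\lambda f_\beta(y_\beta)=\pm\ell_{j+1}(t)$. In both cases

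$$
\lambda f_\beta(y_\beta(\bar x(t)))=\sum_{\text{runs}}\sum_j(\chi_{j-1}-\chi_{-1})\pi_{j,0}(t).
$$

Adding $o_\beta$ proves (5.1).

Every term of (5.1) is nonnegative. Its $k$th component vanishes unless $t$ lies in the $k$th pulse of $\pi$, or between that pulse and the position of $\pi^\flat$. The windows excluded from (5.1) are those of the predecessors and, when $i=0$, those of the last signals $\pi_{J,L-1}$ of the halting runs. We locate these sets within the gaps of a fixed scalar coordinate.

Let $H$ be the step of $\pi^\flat$. By Lemma 4.1(b), all points of the window of $\pi$ are at distance between $0.9|H|$ and $1.1|H|$ from the position of $\pi^\flat$. The gap $G$ adjoining the pulse of $\pi$ on that side satisfies

$$
|G|\ge L|H|/4.\tag{5.2}
$$

There are three cases to check.

- If $i\ge1$, then $H$ is the step of $\pi$ itself.
- If $i=0<j$, the neighboring signal of the register is $\pi_{j-1,0}$. Its step is $H$, and Proposition 4.3(b) applies.
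- If $i=j=0$, the run has no signal on that side, and Proposition 4.3(a), (b) apply to its source. For the root we use instead $(-1,0)\subset G$ and $Lh_*\le1$.

Thus the interval from the pulse through the window of $\pi^\flat$ lies in $G$ and has length at most $2|H|\le8|G|/L$. That window has length $8\kappa|H|$ and is at distance at least $|H|/2$ from $\partial G$. It contributes at most $16\kappa$ to the integral in (2.1).

Consider finally the window of a last signal $\pi_{J,L-1}$, with step $H$. It lies in the gap on the far side of $\pi_{J,0}$, which also satisfies (5.2). It is at distance at least $|H|$ from both ends of this gap, since the run emits nothing further and the other runs are separated from it by Proposition 4.3(b). The same two bounds therefore apply to it.

At most one of these two contributions arises from each end of a gap. Since $16/L\le\varepsilon$ and $32\kappa\le\varepsilon$, we obtain (2.1). All excluded windows lie in gaps, so (5.1) also gives nonnegativity on the pulses. □

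COROLLARY 5.2. (a) *For the norm constructed with $r=2$, the jumps of the unique optimal control can accumulate on a set of box dimension $1$.*

(b) *Take the norm constructed with $r=1$, and let $\phi:(0,1)\to(0,\infty)$ be any nonincreasing function. For some initial state, the jumps of the unique optimal control accumulate only at $\frac12$, and for all small $\epsilon>0$ at least $\phi(\epsilon)$ of them are at distance greater than $\epsilon$ from $\frac12$.*

*Proof.* For (a), take $Z=\{\frac12\}\cup\{\frac12-1/\log j\mid j\ge8\}$.

For (b), take $Z=\{\frac12\}$. In each call to a run with a target, use enough RESETs that the number of holds exceeds $\phi(D/4)$. Each hold produces jumps at distance at least $D/2$ from the target. Successive values of $D$ have ratio at least $\frac12$, so every small $\epsilon$ satisfies $D/4\le\epsilon<D/2$ for some call. □

In Fuller's example the count in (b) is of order $\log(1/\epsilon)$.

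## 6. Saddle points and the characterization.

We return to the general problem $(\mathcal P)$ with constant data and $x(t)\in\mathbf R^n$. The dual state obeys $-\dot y=A^*y+C^*v+c$. By [1, Thm. 6.5], primal and dual controls form a saddle point if and only if they satisfy an endpoint condition and, for almost every $t$, the vector

$$
\nu=(B^*y+D^*v-p-Pu,\ \ q-Cx-Du-Qv)\tag{6.1}
$$

is normal to $U\times V$ at $\zeta=(u,v)$.

A time is *regular* if there is a face of $U\times V$ such that, almost everywhere near that time, $\zeta$ lies in the face and $\nu$ is normal to $U\times V$ along the whole face. This includes the interiors of both bang arcs and singular arcs. The other times are *switching times*. They form a closed set $\Sigma$, and the *Fuller times* are the points of $\Sigma^{(1)}$.

Write $U\times V=\{\zeta\mid K\zeta\le g\}$ and $s=g-K\zeta$. The normality condition becomes

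$$
\nu=K^*m,\qquad m\ge0,\qquad s\ge0,\qquad m\cdot s=0.\tag{6.2}
$$

Put $w=(x,y)$ and $\omega=(w,\zeta,m)$. Conditions (6.1) and (6.2) define a finite union $\Omega$ of polyhedra, and the dynamics read $\dot w=\mathcal A(\omega)$ with $\mathcal A$ affine. A bounded measurable solution with values in $\Omega$ will be called an *extremal*. A saddle point with bounded controls yields an extremal when $m$ is chosen to be supported on linearly independent active rows of $K$.

Let $R=\operatorname{diag}(P,Q)$. Suppose $\Delta\omega$ and $\Delta\omega'$ solve the homogeneous forms of the dynamics and of the equation $\nu=K^*m$, and write $\Delta s=-K\Delta\zeta$ and $\Delta s'=-K\Delta\zeta'$. Differentiation gives

$$
\frac d{dt}(\Delta x\cdot\Delta y'+\Delta x'\cdot\Delta y)=2\Delta\zeta\cdot R\Delta\zeta'-\Delta s\cdot\Delta m'-\Delta s'\cdot\Delta m.\tag{6.3}
$$

LEMMA 6.1. *Let $W\subset\mathbf R^{2n}$ be an affine set and $O$ a relatively open neighborhood of $w_0$ in $W$. Suppose an affine map $\Phi(w)=(w,\zeta(w),m(w))$ takes $O$ into $\Omega$, and that $\mathcal A\circ\Phi$ is parallel to $W$. Consider an extremal on $[a,a+h]$ with $w(a),w(a+h)\in W$. If these two points are sufficiently near $w_0$ and $h$ is sufficiently small, there is no switching time in $(a,a+h)$.*

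*Proof.* The affine vector field $\mathcal A\circ\Phi$ defines a flow on $W$, and its lines give extremals while they remain in $O$. Continue the given extremal to $[a,a+2h]$ by this flow. Since the flow over time $2h$ is close to the identity, there is a flow line $\tilde w$ in $O$ with

$$
\tilde w(a)+\tilde w(a+2h)=w(a)+w(a+2h).
$$

Put $\tilde\omega=\Phi(\tilde w)$ and $\Delta\omega=\omega-\tilde\omega$. The rule $\Delta\omega(t+2h)=-\Delta\omega(t)$ extends $\Delta\omega$ to a solution of the homogeneous equations on $\mathbf R$. If $\Delta\omega'=\Delta\omega(\cdot+\sigma)$, the left side of (6.3) has integral zero over $[a,a+2h]$.

For $\sigma=0$ the right side is $2(\Delta\zeta\cdot R\Delta\zeta+s\cdot\tilde m+\tilde s\cdot m)$. All three terms are nonnegative, so $R\Delta\zeta=0$ and $s\cdot\tilde m=\tilde s\cdot m=0$ almost everywhere.

A nonnegative affine function on $O$ is either positive or identically zero. If $\tilde s_i>0$, then $m_i=\Delta m_i=0$. If $\tilde m_i>0$, then $s_i=\Delta s_i=0$. For the remaining indices, $\Delta s_i=s_i$ and $\Delta m_i=m_i$ are nonnegative on $[a,a+h]$ and vanish on $(a+h,a+2h)$. Summing over these indices, we obtain from (6.3) that

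$$
\sum_i\int_a^{a+h}\big[s_i(t)m_i(t+\sigma)+s_i(t+\sigma)m_i(t)\big]dt=0\qquad(0\le\sigma\le h).
$$

Integration in $\sigma$ gives $\int_a^{a+h}s_i\cdot\int_a^{a+h}m_i=0$. Thus for every index $i$, one of $s_i$ and $m_i$ vanishes almost everywhere on $[a,a+h]$. The face defined by the vanishing slacks shows that every interior time is regular. □

The averaging of controls between accumulating times in the next proof is a device also used in [7] and [8, Lemma 10].

PROPOSITION 6.2. *For constant data, every saddle point with bounded controls satisfies $\Sigma^{(2n+1)}=\emptyset$.*

*Proof.* First note that the fibers of $\Omega$ over $w$ are convex. Indeed, two points of one fiber satisfy

$$
0\le s\cdot m'+s'\cdot m=(\zeta-\zeta')\cdot(\nu-\nu')=-(\zeta-\zeta')\cdot R(\zeta-\zeta')\le0,
$$

so complementarity holds on the segment between them.

Suppose $w(\Sigma^{(k)})$ is covered by finitely many distinct affine sets $W_l$ of dimension $e\ge0$. We show that $w(\Sigma^{(k+1)})$ is covered by finitely many affine sets of smaller dimension, and hence is empty if $e=0$. Starting from $e=2n$, this proves the proposition.

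Let $\Omega_l$ consist of the $\omega\in\Omega$ for which $w\in W_l$ and $\mathcal A(\omega)$ is parallel to $W_l$. Its projection into $W_l$ is a finite union of polyhedra, over each of which $\Omega_l$ has an affine section. This holds because the point of least norm in a fiber of a polyhedron depends piecewise affinely on the base point. Let $Y$ be the union of the intersections $W_l\cap W_{l'}$ for $l\ne l'$ and the affine hulls of all faces of dimension less than $e$ of these polyhedra. We claim that $w(\Sigma^{(k+1)})\subset Y$.

Suppose that $t\in\Sigma^{(k+1)}$ and $w(t)\notin Y$. Then $w(t)$ belongs to exactly one $W_l$. Choose a strictly monotone sequence $t_j\to t$ in $\Sigma^{(k)}$. For large $j$ we have $w(t_j)\in W_l$. Let $\bar\omega$ be a cluster point of the means of $\omega$ over the intervals between $t$ and $t_j$. Then $\mathcal A(\bar\omega)$ is parallel to $W_l$.

Since $\omega$ is bounded and $\Omega$ is closed, the distance from $\omega(t')$ to the fiber over $w(t)$ tends to zero as $t'\to t$, outside a null set. Convexity puts $\bar\omega$ in that fiber, so $\bar\omega\in\Omega_l$. It follows that $w(t)$ lies in one of our polyhedra. Being outside $Y$, it is interior to that polyhedron relative to $W_l$. For large $j$, Lemma 6.1 now excludes switching times strictly between $t$ and $t_j$. But $t_{j+1}$ is such a time. □

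THEOREM 6.3 (Characterization). *For a compact set $Z\subset(0,1)$ the following are equivalent.*

(a) *$Z$ is the set of Fuller times of a saddle point with bounded controls in some problem $(\mathcal P)$ with constant data.*

(b) *$Z$ is the set of Fuller times of a saddle point in some problem $(\mathcal P_1)$ whose optimal control is unique and bang-bang.*

(c) *$Z$ has finite rank.*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Proposition 6.2. Assume (c). If $Z$ is empty, the zero initial state and zero controls give (b). Otherwise take $\bar x$ and $\bar u$ from Theorem 5.1. We must find a dual control for which every jump of $\bar u$ is a switching time.

For $(\mathcal P_1)$, the saddle point conditions say that $v(t)$ is a subgradient of the norm at $\bar x(t)$ and that $\bar u(t)$ minimizes $\eta(t)\cdot u$ over $[0,1]^N$, where

$$
\ddot\eta=v,\qquad\eta(1)=\dot\eta(1)=0.
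$$

By summing small bump functions, choose $\eta^0\in C^2([0,1],\mathbf R^N)$ with $\eta^0(1)=\dot\eta^0(1)=0$ and $|\ddot\eta^0_k|\le w_k/4$, where $w_k$ are the weights of the norm. Arrange that within $(0,1)$ each $\eta^0_k$ is negative inside its pulses and positive on its gaps. By (2.4), $\bar u$ remains optimal when $\ddot\eta^0\cdot x$ is subtracted from the integrand.

The perturbed problem has continuous data and bounded control sets. For such a problem the dual has a solution, and any primal and dual solutions form a saddle point [1, Thm. 6.3 and Cor. 6.4]. We thus obtain subgradients $v(t)$ for which $\bar u(t)$ minimizes $(\eta-\eta^0)(t)\cdot u$ over the cube. Consequently $\eta_k<0$ inside the pulses and $\eta_k>0$ on the gaps. The pair $(\bar u,v)$ is then a saddle point of the original problem. Every jump of $\bar u_k$ is a switching time for it, since regularity there would force $\eta_k$ to vanish nearby.

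On a compact interval disjoint from $Z$, the control $\bar u$ is piecewise constant and $\bar x$ is piecewise quadratic. The face of $V$ exposed by $\bar x(t)$ therefore changes only finitely often, and the interval contains only finitely many switching times. The set of Fuller times is thus exactly $Z$. □

Proposition 6.2 shows that the dimension $N$ in this construction must grow at least linearly with $r$. The dimension used in §3 grows exponentially, and we have not determined the least possible one. The converse has been proved only for bounded controls. It does not cover the impulses that may arise under exact state constraints.
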